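# On the Asymptotics of the Partially Smoothed Max-Relative Entropy with a Full-Rank Reference & Application to Renner–Wolf Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial smoothing admits only those approximations $\sigma_{AR}$ of a state $\rho_{AR}$ that satisfy $\sigma_R\le\rho_R$. Abdelhadi and Renes found that this constraint can change the second-order term of the conditional min-entropy. We ask what it does when the reference operator $1_A\otimes\rho_R$ is replaced by an arbitrary $\tau_{AR}>0$. For finite-dimensional systems with $\rho_R>0$, and every purified-distance error $\varepsilon\in(0,1)$, we determine the i.i.d. expansion up to $o(\sqrt n)$. The constraint can now change the first-order term as well. The rate is an additive divergence between the Umegaki and Belavkin–Staszewski relative entropies. It equals the former exactly when $\mathrm{Tr}_A[\tau^{it}\rho\tau^{-it}]=\rho_R$ for all real $t$. The second-order coefficient is a quantile of an extremal problem on finitely many bosonic modes, specified by the state and the gradient of this divergence. Both coefficients are variational in general, but neither is regularized. For product references we evaluate the rate in closed form, which covers the quantum version of Renner–Wolf smoothing.

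## 1 Introduction

The smoothed max-relative entropy [4] is the least $\log\lambda$ for which some $\sigma$ close to $\rho$ satisfies $\sigma\le\lambda\tau$. In purified distance, Tomamichel and Hayashi [3] obtained
$$D^\varepsilon_{\max}(\rho^{\otimes n}\|\tau^{\otimes n})=nD(\rho\|\tau)+\sqrt{nV(\rho\|\tau)}\,\Phi^{-1}(1-\varepsilon^2)+O(\log n).\tag{1}$$
Here $D$ is the Umegaki relative entropy, $V$ its variance, and $\Phi$ the standard normal distribution function.

Many protocols cannot touch some subsystem $R$. For this reason Anshu, Berta, Jain and Tomamichel [2] added the constraint $\sigma_R\le\rho_R$. They showed that for $\tau=1_A\otimes\rho_R$ the first-order term is unaffected. Abdelhadi and Renes [1] proved that for pure states the quantile in (1) becomes $\Phi^{-1}(\sqrt{1-\varepsilon^2})$. Strong converse exponents have since been determined [5, 6], and a Gaussian-mixture second-order law has been found for fixed-marginal privacy amplification against classical side information [7].

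In these results the reference is a product with $\rho_R$ as one factor, so the two constraints on $\sigma$ are matched to each other. The more stringent smoothing of Renner and Wolf [8], which [1] compares with partial smoothing for classical distributions, is not matched in this way. This raises a question that, to our knowledge, has not been considered: *what are the asymptotics of partial smoothing when the reference bears no special relation to the constrained marginal?*

Two recent results are close to it. Regula, Lami, Berta and Tomamichel [9] obtain the Belavkin–Staszewski relative entropy as the rate of smoothing in maximal distance measures. This parallels the endpoint of our problem at which the whole state is constrained. Gao, Ji and Liu [10] and Wang and Yang [11] obtain the regularized channel relative entropy as the rate of smoothing over trace-nonincreasing maps. When $\tau_R=\rho_R$, our problem is the version of theirs in which the error is measured on one fixed i.i.d. input.

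**Outline & Contributions.** Throughout, $\rho_R>0$ and $\tau>0$.

- In Section 3 we associate with $(\rho,\tau)$ a unique pair of holomorphic matrix functions on a single copy. It yields an additive divergence $\dot D(\rho\|\tau)$, and we determine exactly when $\dot D=D$. Equality can fail even if $\tau_R=\rho_R$.
- In Section 4 we prove the main result: for every $\varepsilon\in(0,1)$,
$$\dot D^\varepsilon_{\max}(\rho^{\otimes n}\|\tau^{\otimes n})=n\dot D(\rho\|\tau)+\sqrt n\,G^{-1}\big(\sqrt{1-\varepsilon^2}\big)+o(\sqrt n).$$
Here $G(r)$ is the norm of a Gaussian state restricted to a spectral subspace of a bosonic algebra.
- In Section 5 we evaluate $\dot D$ for product references and apply the expansion to a family of min-entropies joining those of [2] and [8].

The tools are Calderón's complex interpolation [13], the quantum central limit [15], Arveson's spectral subspaces [16] and Werner's phase-space convolutions [17]. Pairing an extremal function with a dual one and obtaining regularity by reflection is modelled on Lempert's theory of extremal discs [14]. Holomorphic families of Stinespring operators also appear in the continuity estimates of Xu and Fang [12].

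## 2 Mathematical setup

The systems $A,R,E$ are finite-dimensional and logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ for the operator, trace and Euclidean norms. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and the Belavkin–Staszewski relative entropy is $\hat D(\rho\|\tau)=\mathrm{Tr}[\rho\log(\rho^{1/2}\tau^{-1}\rho^{1/2})]$. The state $\rho_{AR}$ may have any rank, and $\tau_{AR}$ need not be normalized.

**Definition 1** (Partially smoothed max-relative entropy).
$$\dot D^\varepsilon_{\max}(\rho\|\tau):=\log\min\{\lambda:\ 0\le\sigma_{AR}\le\lambda\tau_{AR},\ \sigma_R\le\rho_R,\ F(\rho,\sigma)\ge\sqrt{1-\varepsilon^2}\}.$$

A singular $\rho_R$ reduces to our setting. Every feasible $\sigma$ is supported under the projector $\Pi$ onto $A\otimes\operatorname{supp}\rho_R$, so one may restrict to that subspace and replace $\tau$ by $(\Pi\tau^{-1}\Pi)^{-1}$.

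We identify an operator $X:R\to AE$ with the vector $|X\rangle=\sum_jX|j\rangle\otimes|j\rangle_R$. A unit vector is *regular* if its marginals on $R$ and on $E$ are invertible. Fix a regular purification $\psi$ of $\rho_{AR}$, and write
$$\psi=U\omega^{1/2},\qquad \omega=\psi^*\psi=\rho_R^T,\qquad J=\rho_R^{-1/2}\tau\rho_R^{-1/2},$$
with $U$ an isometry. Let $\hat X:E\to AR$ be the matrix of the vector $J^{-1/2}|X\rangle$. For $g:AE\to R$, define $\check g:AR\to E$ by $\mathrm{Tr}[\check g\hat X]=\mathrm{Tr}[gX]$ for all $X$. Both operations respect tensor products.

Let $\Sigma=\{0<\operatorname{Re}z<\frac12\}$. Let $\mathcal F$ and $\mathcal G$ consist of the bounded holomorphic functions $f(z):R\to AE$ and $g(z):AE\to R$ on $\Sigma$ whose boundary values satisfy, almost everywhere,
$$\|f(it)\|,\ \|\hat f(\tfrac12+it)\|\le1,\qquad \|g(it)\|_1,\ \|\check g(\tfrac12+it)\|_1\le1.$$
By the maximum principle,
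$$|\mathrm{Tr}[g(z)f(z)]|\le1\quad\text{on }\Sigma.\tag{2}$$
Equivalence of norms and the three-lines theorem give $\|f(z)\|,\|g(z)\|_1\le C^{\operatorname{Re}z}$, with $C$ independent of $f$ and $g$. The boundary constraints are weak-* closed, so both classes are compact under locally uniform convergence.

**Definition 2** (Marginal-constrained relative entropy).
$$\dot D(\rho\|\tau):=\inf\{-\operatorname{Re}\mathrm{Tr}[\omega U^*f'(0)]:\ f\in\mathcal F\text{ is holomorphic at }0,\ f(0)=U\}.$$
We write $D_J(\psi)$ for this quantity as a function of the regular vector $\psi$, with $J$ held fixed.

The second-order term lives on the bosonic Fock space $\Gamma(\mathfrak h)$ over $\mathfrak h=\psi^\perp$, with vacuum $\Omega$. Put $\langle Y\rangle=\langle\Omega,Y\Omega\rangle$. The Weyl operators $W(u)=e^{iQ(u)}$ satisfy
$$W(u)W(v)=e^{-i\operatorname{Im}\langle u,v\rangle}W(u+v),\qquad\langle W(u)\rangle=e^{-|u|^2/2}.$$
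Set $\beta_v(Y)=W(v)YW(-v)$. For a finite measure or a density $\nu$, the symbols $W(\nu)$ and $\beta_\nu$ denote the corresponding integrals.

Let $\mathfrak g$ be the space of Hermitian operators on $AE$ with zero mean in $\psi$. Let $\mathsf H=\mathfrak g\psi$, and let $M$ be the von Neumann algebra generated by $W(u)$, $u\in\mathsf H$. We use two standard facts.

**(B1)** By Araki's duality theorem [18], $M'$ is generated by the Weyl operators of
$$\mathsf H'=\{v\in\mathfrak h:\operatorname{Im}\langle u,v\rangle=0\ \text{for all }u\in\mathsf H\}.$$
The condition says that $v\psi^*$ is Hermitian. Since $\psi$ is injective, $\mathsf H'$ consists of the vectors $C_R|\psi\rangle$ with $C_R$ Hermitian of mean zero. Hence the projector $S\in M$ onto $\overline{M'\Omega}$ has range $\Gamma(\mathfrak h_0)$, where $\mathfrak h_0=\{v\in\mathfrak h:UU^*v=v\}$.

**(B2)** Split $\mathsf H$ into the radical of $\operatorname{Im}\langle\cdot,\cdot\rangle$ and a symplectic complement. By the Stone–von Neumann theorem [19], every strongly continuous Weyl system $\pi$ over $\mathsf H$ is the Schrödinger system tensored with a unitary representation of the radical. In Fock space the latter has Lebesgue spectrum. Thus, for some $d$ and $l$,
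$$M\cong L^\infty(\mathbb R^d)\,\bar\otimes\,B(L^2(\mathbb R^l)),\qquad\|\pi(\nu)\|\le\|W(\nu)\|$$
for all finite complex measures $\nu$ on $\mathsf H$. The norm closure $\mathcal A$ of $\{W(y):y\in C_c(\mathsf H)\}$ consists of the $C_0$ functions on $\mathbb R^d$ with values in the compact operators. The vacuum has a density, $\langle Y\rangle=\int\mathrm{Tr}[\varrho(x)Y(x)]\,dx$, whose support is $S$.

## 3 Reduction to a single copy

We first express the two smoothing constraints as norm bounds.

**Lemma 1.** *The largest fidelity $F(\rho,\sigma)$ subject to $0\le\sigma\le\lambda\tau$ and $\sigma_R\le\rho_R$ is*
$$\max\{|\mathrm{Tr}[\omega U^*X]|:\ \|X\|\le1,\ \|\hat X\|\le\sqrt\lambda\}.$$

*Proof.* If $\sigma$ is the $AR$ marginal of $X\omega^{1/2}$, the two constraints read $X^*X\le1$ and $\hat X\hat X^*\le\lambda$. The overlap of this vector with $\psi$ is $\mathrm{Tr}[\omega U^*X]$. Now apply Uhlmann's theorem. A larger purifying system does not help, because projecting it onto $E$ preserves the overlap and decreases $\sigma$. ∎

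Call $(f,g)\in\mathcal F\times\mathcal G$ an *extremal pair* if $\mathrm{Tr}[gf]\equiv1$. We will use the equality case of Hölder's inequality:
$$\|g\|_1\le1,\ \|X\|\le1,\ \mathrm{Tr}[gX]=1\quad\Longrightarrow\quad gX\ge0,\ \ Xg\ge0,\ \ g=(gX)X^*.\tag{3}$$
Indeed, if $g=\sum_j s_j|a_j\rangle\langle b_j|$ is a singular value decomposition, the hypotheses force $Xa_j=b_j$ and $X^*b_j=a_j$.

**Lemma 2.** *Let $(f,g)$ be an extremal pair. Then $\mathrm{Tr}[gf']$ is a real constant, and $m=gf$ extends holomorphically to $|\operatorname{Re}z|<\frac12$, with a bound independent of the pair.*

*If $m(0)\ge\delta>0$, then $f$ and $g$ extend to a disc about $0$, with radius and bounds depending on the pair only through $\delta$. For $it$ in this disc, $U_t=f(it)$ is an isometry, $\omega_t=m(it)$ is an invertible density matrix, and $g(it)=\omega_tU_t^*$.*

*Proof.* Vertical translates of $f$ lie in $\mathcal F$. By (2), $\operatorname{Re}\mathrm{Tr}[g(z)f(z+it)]$ is therefore maximal at $t=0$. Hence the holomorphic function $\mathrm{Tr}[gf']$ is real on $\Sigma$, and so constant.

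By (3), $m(it)\ge0$ and $g(it)=m(it)f(it)^*$ almost everywhere. Bounded holomorphic functions whose boundary values agree almost everywhere on a segment continue each other, by Morera's theorem. Thus $m(z)=m(-\bar z)^*$ extends $m$. If $m(0)\ge\delta$, Cauchy's estimate gives a disc on which $\|m^{-1}\|\le2/\delta$. On its left half, the required extensions are
$$f(z)=g(-\bar z)^*m(z)^{-1},\qquad g(z)=m(z)f(-\bar z)^*.$$
Finally, $\omega_t=\omega_tU_t^*U_t$ shows that $U_t$ is an isometry. ∎

In this situation we put $\psi_t=U_t\omega_t^{1/2}$ and say that the pair *passes through* $\psi_0$.

**Theorem 1.** *Exactly one extremal pair $(f,g)$ passes through each regular $\psi$. It depends continuously on $\psi$, locally uniformly on the union of $\Sigma$ and a disc about $0$, and*
$$D_J(\psi)=-\mathrm{Tr}[gf']=\mathrm{Tr}[g'f].$$
*If $\tilde g\in\mathcal G$ is holomorphic at $0$ with $\tilde g(0)=\omega U^*$, then $\mathrm{Tr}[\tilde g'(0)U]\le D_J(\psi)$, with equality only for $\tilde g=g$.*

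*Proof.* We begin with existence. For $0<\theta<\frac12$, let $\|\cdot\|_{[\theta]}$ be the complex interpolation norm between $\|X\|$ and $\|\hat X\|$ at the point $\theta$ of $\Sigma$. Calderón's duality theorem [13] states that its dual is isometrically the interpolation of the dual norms. Let $N_\theta$ be the dual norm of $\omega U^*$. By compactness there are $f_\theta\in\mathcal F$ and $g_\theta\in\mathcal G$ with
$$g_\theta(\theta)=\omega U^*/N_\theta,\qquad\mathrm{Tr}[g_\theta(\theta)f_\theta(\theta)]=1.$$
By (2) and the maximum principle, this pair is extremal.

As $\theta\to0$, equivalence of norms gives $N_\theta\to1$. Every limit point of $f_\theta(\theta)$ is a contraction $X$ with $\mathrm{Tr}[\omega U^*X]=1$, and so equals $U$. Thus $m_\theta(\theta)\to\omega$, and $m_\theta(0)\to\omega$ by equicontinuity. Lemma 2 extends the pairs to a common disc. Montel's theorem then gives a limiting pair through $\psi$.

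Next take any $\tilde f\in\mathcal F$ and $\tilde g\in\mathcal G$ that are holomorphic at $0$, with values $U$ and $\omega U^*$ there. For $h=\mathrm{Tr}[\tilde g\tilde f]$, the function $1-h$ vanishes at $0$ and has nonnegative real part on $\Sigma$. Hence
$$h'(0)=\mathrm{Tr}[\tilde g'(0)U]+\mathrm{Tr}[\omega U^*\tilde f'(0)]\le0.\tag{4}$$
Equality forces $h\equiv1$, since near a zero of finite order at least two the real part takes both signs on a half-disc. Applying (4) with $\tilde g=g$, and then with $\tilde f=f$, gives the formula for $D_J$ and the stated inequality. If equality holds there, $(f,\tilde g)$ is an extremal pair through $\psi$.

For uniqueness, consider $\eta=\check g\hat f=(\mathrm{Tr}_A[fg])^T$ for any pair through $\psi$. By (3) it is Hermitian on both boundary lines. It is therefore constant, equal to $\eta(0)=\rho_E^T>0$. Again by (3),
$$\check g=\rho_E^T\,\hat f^*\quad\text{almost everywhere on }\operatorname{Re}z=\tfrac12.$$
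So either member of the pair determines the other. If $(f_1,g_1)$ and $(f_2,g_2)$ both pass through $\psi$, then (4) is an equality for $(f_2,g_1)$. This is a third such pair, whence $f_1=f_2$ and $g_1=g_2$. Continuity follows from uniqueness, Lemma 2 and Montel's theorem. ∎

The next lemma compares the pairs through nearby vectors. It will fix the phases in the central limit.

**Lemma 3.** *Let $\psi_j$ be regular vectors with $|\psi_j-\psi|=O(\delta_j)$, where $0<\delta_j\to0$. Let $(f_j,g_j)$ pass through $\psi_j$, for the same $J$, and put $h_j=\mathrm{Tr}[gf_j]$. Then $h_j'(0)=o(\delta_j)$, and for each fixed $\zeta\in\mathbb C$,*
$$h_j(\delta_j\zeta)=h_j(0)+o(\delta_j^2).\tag{5}$$
*Moreover, $D_J$ is differentiable:*
$$D_J(\psi_j)-D_J(\psi)=2\operatorname{Re}\langle p,\psi_j-\psi\rangle+o(\delta_j),\qquad p:=i\partial_t\psi_t|_{t=0}-D_J(\psi)\psi\in\mathfrak h.\tag{6}$$

*Proof.* By Theorem 1, $f_j-f$ and $g_j-g$ tend to zero near $0$, together with their derivatives. In particular $h_j''\to0$ there. Now
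$$(1-h_j)+(1-\mathrm{Tr}[g_jf])=\mathrm{Tr}[(g_j-g)(f_j-f)],$$
and both terms on the left have nonnegative real part on $\Sigma$. For fixed $\zeta$ with $\operatorname{Re}\zeta\ge0$, it follows that
$$0\le\operatorname{Re}(1-h_j(\delta_j\zeta))\le(C+o(1))\delta_j^2,$$
with $C$ independent of $\zeta$. Comparing with $\zeta=0$ gives $\limsup_j|\operatorname{Re}(\zeta h_j'(0))|/\delta_j\le C$. As $\zeta$ is arbitrary in a half-plane, $h_j'(0)=o(\delta_j)$. Taylor's formula gives (5).

Expanding $h_j'(0)$, with all functions evaluated at $0$, we obtain
$$D_J(\psi_j)-D_J(\psi)=\mathrm{Tr}[g'(f_j-f)-(g_j-g)f']+o(\delta_j).$$
On the manifold of regular vectors, the one-forms $\mathrm{Tr}[\omega U^*dU]$ and $\langle\psi,d\psi\rangle$ coincide, because $\mathrm{Tr}\,\omega=1$. Their exterior derivatives therefore coincide too. This turns the trace above into $2\operatorname{Im}\langle\partial_t\psi_t|_{t=0},\psi_j-\psi\rangle+o(\delta_j)$, which gives the expansion in (6). The equality of one-forms also gives
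$$\langle\psi_t,\partial_t\psi_t\rangle=i\,\mathrm{Tr}[gf']=-iD_J(\psi)\tag{7}$$
for small $t$. In particular $p\perp\psi$. ∎

**Theorem 2.** *For $\rho_R>0$ and $\tau>0$, the divergence $\dot D$ is additive under tensor products, and*
$$D(\rho\|\tau)\le\dot D(\rho\|\tau)\le\hat D(\rho\|\tau).$$
*The first inequality is an equality if and only if*
$$\mathrm{Tr}_A[\tau^{it}\rho_{AR}\tau^{-it}]=\rho_R\quad\text{for all }t\in\mathbb R.\tag{8}$$

*Proof.* Tensor products of extremal pairs are extremal, which gives additivity.

For the upper bound take $\hat f(z)=\hat U(\hat U^*\hat U)^{-z}$. On the left line, $f$ differs from $U$ by a unitary on $E$. On the right line, $\hat f$ is an isometry. If $\Psi:E\to AR$ is the matrix of $\psi$, the objective in Definition 2 equals $\mathrm{Tr}[\Psi^*\Psi\log(\Psi^*\tau^{-1}\Psi)]=\hat D(\rho\|\tau)$.

For the lower bound, define
$$\mathrm{Tr}[\tilde g(z)X]=\langle\psi|\rho_E^z\tau^{-z}\rho_R^{1/2}|X\rangle.$$
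The left boundary condition follows from Cauchy–Schwarz. The right one holds because $\tau^{-1/2}\rho_R^{1/2}$ is a unitary times $J^{-1/2}$, and the singular values of $\rho_E^{1/2}\psi$ across $AR:E$ sum to one. Since $\mathrm{Tr}[\tilde g'(0)U]=D(\rho\|\tau)$, Theorem 1 gives $D\le\dot D$.

If equality holds, then $\tilde g=g$. Equality in Cauchy–Schwarz gives
$$\rho_R^{1/2}|f(z)\rangle=\tau^z\rho_E^{-z}|\psi\rangle\tag{9}$$
almost everywhere on the left line. The $R$ marginal of this unit vector is at most $\rho_R$, which proves (8). Conversely, if (8) holds, then (9) defines an element of $\mathcal F$ with objective $D(\rho\|\tau)$. ∎

Condition (8) holds for $\tau=\tau_A\otimes\rho_R$, which is why no first-order effect appears in [1, 2]. Equality of the marginals is not enough. For two qubits with Pauli operators $\mathsf X,\mathsf Y,\mathsf Z$, take
$$\rho=\tfrac14(1+a\,\mathsf Z_A\mathsf X_R),\qquad\tau=\tfrac14(1+b\,\mathsf Z_A\mathsf Z_R),\qquad0<a,b<1.$$
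All marginals are maximally mixed. However, $\tau^{it}$ rotates $\mathsf Z_A\mathsf X_R$ towards $\mathsf Y_R$, so $\dot D>D$.

## 4 Asymptotic expansion

The gradient $p$ in (6) determines a second vector,
$$q:=i\partial_t(U\omega_t^{1/2})|_{t=0}=iUL,\qquad\text{where }\ L\omega^{1/2}+\omega^{1/2}L=i(p^*\psi-\psi^*p).$$
We have $q\in\mathfrak h_0$. Also $k:=p-q\in\mathsf H$, because $i\partial_tU_t|_{t=0}=BU$ for some Hermitian $B$. Hence
$$\alpha_t(Y):=W(tp)\,Y\,W(-tq)$$
is a one-parameter group of linear isometries of $M$. For $\chi\in C_c^\infty(\mathbb R)$ put
$$\kappa_\chi(z)=\frac1{2\pi}\int\chi(s)e^{sz}\,ds,\qquad\chi[Y]=\int\kappa_\chi(-it)\,\alpha_t(Y)\,dt.$$

**Definition 3** (Fidelity profile). Let $M_r$ be the set of $Y\in M$ such that $\chi[Y]=0$ whenever $\operatorname{supp}\chi\subset(r,\infty)$. That is, $t\mapsto\alpha_t(Y)$ has no frequency above $r$. Set
$$G(r):=\max\{|\langle Y\rangle|:Y\in M_r,\ \|Y\|\le1\},\qquad G^{-1}(c):=\inf\{r:G(r)\ge c\}.$$
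The maximum exists because $M_r$ is weak-* closed.

**Theorem 3.** *Let $\rho_{AR}$ be a finite-dimensional state with $\rho_R>0$, and let $\tau_{AR}>0$. For every $\varepsilon\in(0,1)$,*
$$\dot D^\varepsilon_{\max}(\rho^{\otimes n}\|\tau^{\otimes n})=n\dot D(\rho\|\tau)+\sqrt n\,G^{-1}\big(\sqrt{1-\varepsilon^2}\big)+o(\sqrt n).$$

Replacing $\tau$ by $e^c\tau$ replaces $(f,g)$ by $(e^{cz}f,e^{-cz}g)$ and leaves $p,q$ unchanged. For the rest of this section we may thus assume $\dot D=0$.

We need some notation for the central limit. For $u\in\mathfrak h$, let $c_n(u)$ be the normalization of $(\psi+iu/\sqrt n)^{\otimes n}$. For Hermitian $B$ of mean zero, let $W_n(B)=(e^{iB/\sqrt n})^{\otimes n}$. Taking $n$th powers of single-copy overlaps gives the following.

- **(C1)** $\langle c_n(u),c_n(v)\rangle\to\langle W(u)\Omega,W(v)\Omega\rangle$, locally uniformly.
- **(C2)** If unit vectors satisfy $\xi_n=\psi+iu/\sqrt n+o(n^{-1/2})$ and $\operatorname{Im}\langle\psi,\xi_n\rangle=o(1/n)$, then $\xi_n^{\otimes n}-c_n(u)\to0$.
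- **(C3)** If $B_n\to B$, all of mean zero, then $W_n(B_n)c_n(u)-e^{-i\operatorname{Im}\langle B\psi,u\rangle}c_n(u+B\psi)\to0$.

For contractions $Y_n$ on $(AE)^n$, write $Y_n\rightharpoonup Y$ if
$$\langle c_n(u),Y_nc_n(v)\rangle\to\langle W(u)\Omega,YW(v)\Omega\rangle\quad\text{for all }u,v\in\mathfrak h.$$
By (C1) and a diagonal argument, every such sequence has a subsequence converging to a contraction $Y$. Since $Y_n$ commutes with each $W_n(C_R)$, (C3) and (B1) give $Y\in M$.

Fix a real-linear map $u\mapsto B_u$ from $\mathsf H$ to $\mathfrak g$ with $B_u\psi=u$, and abbreviate $W_n(B_u)$ to $W_n(u)$. For large $n$, let $(f_{n,u},g_{n,u})$ be the pair through $e^{iB_u/\sqrt n}\psi$. These pairs converge to orbits of $\alpha$, in the following sense.

**Lemma 4.** *Fix $u\in\mathsf H$ and $t\in\mathbb R$, and define the phase $\gamma$ by $\alpha_{-t}(W(u))=\gamma W(u-tk)$. For large $n$,*
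$$f_{n,u}(it/\sqrt n)^{\otimes n}=\gamma_nW_n(u_n)U^{\otimes n},\qquad\text{with }u_n\to u-tk,\quad\gamma_n\to\gamma.\tag{10}$$
*If $Y_n\rightharpoonup Y$ along a subsequence, then along it*
$$\mathrm{Tr}[g_{n,u}(it/\sqrt n)^{\otimes n}\,Y_nU^{\otimes n}]\to\langle W(u)\Omega,\alpha_t(Y)\Omega\rangle.\tag{11}$$

*Proof.* Put $s=t/\sqrt n$. By Lemma 2 and Theorem 1, $f_{n,u}(is)$ is an isometry equal to $U+iB_{u-tk}U/\sqrt n+o(n^{-1/2})$. The map $(\theta,v)\mapsto e^{i\theta}e^{iB_v}U$ on $\mathbb R\times\mathsf H$ is a local chart for the manifold of isometries. This proves (10), except for the limit of the phases $\gamma_n$.

By (7) and its derivative, $\operatorname{Im}\langle\psi,\psi_s\rangle=O(s^3)$. The overlap of $U\omega_s^{1/2}$ with $\psi$ is real. So (C2) gives
$$\psi_s^{\otimes n}-c_n(-tp)\to0,\qquad(U\omega_s^{1/2})^{\otimes n}-c_n(-tq)\to0.$$
Since $g(is)=\omega_sU_s^*$, it follows from (C1) and (C3) that
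$$\mathrm{Tr}[g(is)f_{n,u}(is)]^n=\gamma_n\langle\alpha_t(W(u-tk))\rangle+o(1)=\gamma_n\bar\gamma\,e^{-|u|^2/2}+o(1).$$
By (5), the left side has the same limit as at $t=0$, namely $e^{-|u|^2/2}$. Hence $\gamma_n\to\gamma$.

For (11), let $\omega_{n,s}=g_{n,u}(is)f_{n,u}(is)$ and $\zeta_n=(U\omega_{n,s}^{1/2})^{\otimes n}$. Since $\omega_{n,0}=\omega$, Theorem 1 and (C2) give $\zeta_n-c_n(-tq)\to0$. The trace in (11) equals $\langle\gamma_nW_n(u_n)\zeta_n,Y_n\zeta_n\rangle$. Its limit is
$$\langle\alpha_{-t}(W(u))W(-tq)\Omega,\,YW(-tq)\Omega\rangle=\langle W(u)\Omega,\alpha_t(Y)\Omega\rangle.\qquad∎$$

The marginal constraint is an operator inequality, so achievability also needs control in operator norm. The next two lemmas are proved in the Appendix.

**Lemma 5.** *Let $w\in C_c(\mathfrak g)$ be a probability density, and put $W_n(w)=\int w(B)W_n(B)\,dB$.*

1. *If $u_n\to u$ in $\mathsf H$, then $\|W_n(w)(W_n(u_n)-W_n(u))\|\to0$.*
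2. *For every finite complex measure $\nu$ on $\mathsf H$, $\limsup_n\|W_n(w)W_n(\nu)\|\le\|W(\nu)\|$.*
3. *There is a constant $C$ such that $\|\widehat{W_n(B)X}\|\le e^{C\sqrt n\|B\|}\|\hat X\|$ for all $n$, $B\in\mathfrak g$ and $X:R^n\to(AE)^n$.*

**Lemma 6.**

1. *Let $Y\in M_r$ and $\delta>0$. If the probability densities $w_1\in C_c(\mathsf H)$ and $w_2\in C_c(\mathfrak h)$ are supported sufficiently near $0$, then $W(w_1)\beta_{w_2}(Y)\in\mathcal A\cap M_{r+\delta}$.*
2. *$G$ is nondecreasing, has limits $0$ and $1$ at $-\infty$ and $+\infty$, and takes no value in $(0,1)$ twice.*

*Proof of Theorem 3.* Let $F_n(r)$ be the optimum in Lemma 1 for $n$ copies and $\lambda=e^{r\sqrt n}$. By Lemma 6(2), it suffices to show that
$$\limsup_nF_n(r)\le G(r)\le\liminf_nF_n(r')\qquad\text{whenever }r<r'.$$

*Converse.* Let $X_n$ attain $F_n(r)$, and put $Y_n=X_n(U^*)^{\otimes n}$. Pass to a subsequence that realizes the upper limit and on which $Y_n\rightharpoonup Y$. Then $|\langle Y\rangle|=\limsup_nF_n(r)$.

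For $u\in\mathsf H$ consider
$$a_n(z)=\mathrm{Tr}[g_{n,u}(z/\sqrt n)^{\otimes n}X_n].$$
Its modulus is at most $1$ on $\operatorname{Re}z=0$, and at most $e^{r\sqrt n/2}$ on $\operatorname{Re}z=\sqrt n/2$. Let $\chi$ be supported in $[r+\delta,\infty)$, with $\delta>0$. Integration by parts gives
$$|\kappa_\chi(-z)|\le Ce^{-(r+\delta)\operatorname{Re}z}/(1+|z|^2)\qquad(\operatorname{Re}z\ge0).$$
Moving the contour to the right line therefore yields
$$\int\kappa_\chi(-it)\,a_n(it)\,dt=O(e^{-\delta\sqrt n/2}).$$
By (11) and dominated convergence, $\langle W(u)\Omega,\chi[Y]\Omega\rangle=0$ for all $u\in\mathsf H$. As $\chi[Y]\in M$, this implies $\chi[Y]\Omega=0$, and hence $\chi[Y]S=0$. Since $q\in\mathfrak h_0$, the projector $S$ commutes with $W(tq)$. Thus $YS\in M_r$, and $|\langle Y\rangle|=|\langle YS\rangle|\le G(r)$.

*Achievability.* Fix $\delta>0$ with $r+4\delta<r'$, and let $Y$ attain $G(r)$. We first approximate $Y$ by an integral of Weyl operators.

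Lemma 6(1) gives a contraction $Y_1\in\mathcal A\cap M_{r+\delta}$ with $|\langle Y_1\rangle|>G(r)-\delta$. Choose $\chi_0$ such that $\kappa_{\chi_0}(-it)$ is a probability density, concentrated enough that $|\langle\chi_0[Y_1]\rangle|>G(r)-2\delta$. A rescaled autocorrelation of a bump function will do. Let $\chi$ agree with $\chi_0$ up to $r+2\delta$ and vanish above $r+3\delta$. Then $\chi[Y_1]=\chi_0[Y_1]$ is a contraction. Approximating $Y_1$ in norm, we find $y\in C_c(\mathsf H)$ such that
$$Y_2:=\chi[W(y)]=\iint y(u)\,\kappa_\chi(it)\,\alpha_{-t}(W(u))\,dt\,du$$
satisfies $\|Y_2\|\le1+\delta$ and $|\langle Y_2\rangle|>G(r)-3\delta$. Substituting $\alpha_{-t}(W(u))=\gamma W(u-tk)$ writes $Y_2$ as $W(\nu)$, for a finite complex measure $\nu$ on $\mathsf H$.

With $w$ as in Lemma 5, now define
$$X_n=W_n(w)\iint y(u)\,\kappa_\chi(it)\,f_{n,u}(it/\sqrt n)^{\otimes n}\,dt\,du.$$
The integrand is measurable by the continuity in Theorem 1. By (10), Lemma 5(1) and dominated convergence,
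$$\|X_n-W_n(w)W_n(\nu)U^{\otimes n}\|\to0.$$
Lemma 5(2) gives $\limsup_n\|X_n\|\le1+\delta$. By (C1) and (C3),
$$\mathrm{Tr}[(\omega U^*)^{\otimes n}X_n]\to\int w(B)\,\langle W(B\psi)Y_2\rangle\,dB.$$
This limit has modulus above $G(r)-4\delta$ if $w$ is supported near enough to $0$.

To bound $\hat X_n$, move the $t$ contour to $\operatorname{Re}z=\sqrt n/2$. There $\|\hat f_{n,u}\|\le1$, and the integral of $|\kappa_\chi|$ is $O(e^{(r+3\delta)\sqrt n/2})$. Shrinking the support of $w$ if necessary, Lemma 5(3) gives $\|\hat X_n\|=O(e^{(r+4\delta)\sqrt n/2})$.

Thus $X_n/(1+2\delta)$ is feasible for $F_n(r')$ for all large $n$. Letting $\delta\to0$ completes the proof. ∎

The profile simplifies when $\alpha$ acts by multiplication on one side.

**Proposition 1.** *Suppose $q=0$ or $p\in\mathsf H'$. Let $\Pi_r\in M$ be the spectral projector of $Q(k)$ on $(-\infty,r]$. Then*
$$G(r)=\int\|\Pi_r(x)\varrho(x)\|_1\,dx,\tag{12}$$
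$$|k|\,\Phi^{-1}(1-\varepsilon^2)\le G^{-1}\big(\sqrt{1-\varepsilon^2}\big)\le|k|\,\Phi^{-1}\big(\sqrt{1-\varepsilon^2}\big).\tag{13}$$
*The lower bound is attained if $R$ is trivial, and the upper bound if $k\in\mathsf H'$.*

*Proof.* In the two cases, $\alpha_t(Y)$ equals $W(tk)Y$ and $YW(tk)$ respectively. So $M_r$ is $\Pi_rM$ or $M\Pi_r$, and trace-norm duality gives (12). The choice $Y=\Pi_r$ and Cauchy–Schwarz give $\langle\Pi_r\rangle\le G(r)\le\langle\Pi_r\rangle^{1/2}$. Since $Q(k)$ is centred normal with variance $|k|^2$ in the vacuum, this proves (13).

If $R$ is trivial, $M$ contains all bounded operators, and $G(r)=\langle\Pi_r\rangle^{1/2}$. If $k\in\mathsf H'$, then $\Pi_r$ is central, and $G(r)=\langle\Pi_r\rangle$. ∎

Under (8), the pair found in Theorem 2 has $\omega_t=\omega$. Then $q=0$ and $|k|^2=V(\rho\|\tau)$. The left end of (13) recovers the second-order term of (1). For pure $\rho$ and $\tau=1_A\otimes\rho_R$ we have $k\in\mathsf H'$, and the right end recovers the second-order term of [1].

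## 5 Application to Renner–Wolf smoothing

Let $\rho_{ABC}$ be a state with $\rho_{BC}>0$. We smooth the min-entropy of $AB$ given $C$ under the constraint $\sigma_{BC}\le\rho_{BC}$:
$$H^\varepsilon_{\min}(A\dot B|\dot C)_\rho:=-\dot D^\varepsilon_{\max}(\rho_{ABC}\|1_{AB}\otimes\rho_C),\qquad R=BC.$$
For trivial $B$ this is the entropy of [2]. For trivial $A$ it imposes the Renner–Wolf constraint $\sigma\le\rho$.

**Theorem 4.** *If $\rho_{BC}>0$ and $\varepsilon\in(0,1)$, then*
$$H^\varepsilon_{\min}(A\dot B|\dot C)_{\rho^{\otimes n}}=n\big[H(A|BC)_\rho-\hat D(\rho_{BC}\|1_B\otimes\rho_C)\big]-\sqrt n\,G^{-1}\big(\sqrt{1-\varepsilon^2}\big)+o(\sqrt n).$$
*The rate equals $H(AB|C)_\rho$ if and only if $\rho_{BC}$ commutes with $1_B\otimes\rho_C$. If $A$ or $B$ is trivial, $G$ is given by (12).*

The proof rests on an explicit extremal pair.

**Proposition 2.** *Let $\rho_R>0$ and $\tau=\tau_A\otimes\tau_R>0$, and put $T=\rho_R^{-1/2}\tau_R\rho_R^{-1/2}$. Then*
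$$\dot D(\rho\|\tau)=D(\rho_{AR}\|\tau_A\otimes\rho_R)+\hat D(\rho_R\|\tau_R),$$
$$p=\big(\log\rho_{AR}-\log\rho_R-\log\tau_A-\log T-\dot D\big)|\psi\rangle.$$

*Proof.* Here $J=\tau_A\otimes T$. Put $K(z)=T^z\rho_R^z\tau_A^z\rho_E^{-z}$, and define
$$|f(z)\rangle=K(z)|U\rangle,\qquad\mathrm{Tr}[g(z)X]=\langle U|\rho_RK(z)^{-1}|X\rangle.$$
Clearly $\mathrm{Tr}[gf]=1$. On the left line, $K$ is a product of unitaries on $R$ and on $AE$. On the right line, $\hat f$ and $\check g$ have the singular values of $\rho_E^{-1/2}\psi$ and $\rho_E^{1/2}\psi$ across $AR:E$. Hence $(f,g)$ is the extremal pair through $\psi$, and $\psi_t=K(it)\psi$. Both formulas follow from (6) and (7), using $-\mathrm{Tr}[\rho_R\log T]=\hat D(\rho_R\|\tau_R)$. ∎

*Proof of Theorem 4.* Apply Theorem 3 and Proposition 2 with $\tau_A=1_A$ and $\tau_R=1_B\otimes\rho_C$. Condition (8) becomes $\rho_C^{it}\rho_{BC}\rho_C^{-it}=\rho_{BC}$, which gives the criterion for the rate. If $B$ is trivial, (8) holds and $q=0$. If $A$ is trivial, $p=-(\log T+\dot D)\psi\in\mathsf H'$. Proposition 1 applies in both cases. ∎

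For classical distributions in trace distance, the global, partial and Renner–Wolf smoothings coincide [1]. For full-rank quantum states in purified distance, Theorem 4 shows that the last separates from the other two at first order whenever the state fails to commute with its conditioning marginal.

Our proof uses $\tau>0$ in the reflection argument and in Lemma 5(3). We leave open the case of singular references, and the true size of the remainder.

## A Appendix

*Proof of Lemma 5.* Apply the Baker–Campbell–Hausdorff formula on one copy and separate the mean of the exponent. For $B,B'$ in a compact subset of $\mathfrak g$ and large $n$, this gives
$$W_n(B)W_n(B')=e^{-i\theta_n(B,B')}\,W_n(\Xi_n(B,B')).$$
Here $\Xi_n\in\mathfrak g$ tends to $B+B'$ and $\theta_n$ tends to $\operatorname{Im}\langle B\psi,B'\psi\rangle$, locally uniformly with first derivatives.

Let $\star$ denote convolution on $\mathfrak g$ twisted by the limiting phase. If $y\in C_c(\mathfrak g)$ and $B'_n\to B'$, the change of variables $B\mapsto\Xi_n(B,B'_n)$ gives $W_n(y)W_n(B'_n)=W_n(y_n)$ with $y_n\to y\star\delta_{B'}$ in $L^1$. Since $\|W_n(y)\|\le\|y\|_{L^1}$, we get
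$$\|W_n(y)W_n(B'_n)-W_n(y\star\delta_{B'})\|\to0.$$
By density this holds for all $y\in L^1$. Part (1) follows. Dominated convergence also gives $\|W_n(y)W_n(\nu)-W_n(y\star\nu)\|\to0$ for finite measures $\nu$.

Consequently $y\mapsto(W_n(y))_n$ is a $*$-homomorphism from the twisted convolution algebra into the C\*-algebra of bounded sequences modulo null sequences. Represent the latter faithfully. The nondegenerate part of the resulting representation of $L^1$ is the integrated form of a strongly continuous Weyl system $\pi$ over $\mathfrak g$. Restricting $\pi$ to $\{B_u\}\cong\mathsf H$ and using (B2),
$$\limsup_n\|W_n(w)W_n(\nu)\|=\|\pi(w)\pi(\nu)\|\le\|W(\nu)\|.$$
This is (2).

For (3), expand $e^{iB/\sqrt n}=1+\sum_jx_j\,a_j\otimes b_j$ in a fixed product basis of operators on $AE$. Then $\sum_j|x_j|\le C'\|B\|/\sqrt n$. A product $a\otimes b$ multiplies $\|\hat X\|$ by at most $\|J^{-1/2}aJ^{1/2}\|\,\|b\|$, and this bound is multiplicative over copies. Expanding the tensor power gives a factor of at most $(1+C\|B\|/\sqrt n)^n$. ∎

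*Proof of Lemma 6.* The Weyl relations give
$$\alpha_t(W(u)YW(v))=e^{it\theta}\,W(u)\alpha_t(Y)W(v),\qquad|\theta|\le2|p||u|+2|q||v|.\tag{14}$$
So for small $u\in\mathsf H$ and $v\in\mathfrak h$, the operators $W(u)Y$, $YW(u)$ and $W(u)\beta_v(Y)$ lie in $M_{r+\delta}$, as do their averages.

The element $\beta_{w_2}(Y)$ has a norm-continuous orbit under $\beta$. These automorphisms include all translations of $x\in\mathbb R^d$, so it is a bounded norm-continuous function of $x$. Its product with $W(w_1)\in\mathcal A$ lies in $\mathcal A$. This proves (1).

Monotonicity of $G$ is clear. Let $\kappa_\chi(-it)$ run through probability densities concentrating at $0$. Then $\chi[Y]\to Y$ weakly for every $Y$. Taking $Y=1$ gives $G(+\infty)=1$. It also follows that $\bigcap_rM_r=\{0\}$, so weak-* compactness gives $G(-\infty)=0$.

Finally, suppose $G(r)=G(r')=c>0$ with $r<r'$. We show that $c=1$. Choose a contraction $Y=YS\in M_r$ with $\langle Y\rangle=c$. By Hahn–Banach, the restriction of $\langle\cdot\rangle$ to $M_{r'}$ extends to a functional $\mu$ on $M$ of norm $c$. Write $\mu(Z)=\langle a,\pi(Z)b\rangle$, where $\pi$ is a unital representation of the C\*-algebra $M$ and $|a|^2=|b|^2=c$. Since $\mu(Y)=c$, we have $\pi(Y)b=a$ and $\pi(Y)^*a=b$. By (14), for small $u\in\mathsf H$,
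$$\langle a,\pi(W(u))a\rangle=\langle W(u)Y\rangle,\qquad\langle b,\pi(W(u))b\rangle=\langle YW(u)\rangle.\tag{15}$$
Along each line through $0$, the left sides are positive definite and the right sides are entire. A positive definite function that agrees near $0$ with an entire function agrees with it on all of $\mathbb R$ [20]. Hence (15) holds for every $u\in\mathsf H$.

The normal functionals $Z\mapsto\langle ZY\rangle$ and $Z\mapsto\langle YZ\rangle$ are therefore positive. That is, $Y\varrho\ge0$ and $\varrho Y\ge0$. Then
$$Y\varrho^2=\varrho Y^*\varrho=\varrho^2Y,$$
so $Y$ commutes with $\varrho$. Together with $Y=YS$, this gives $0\le Y\le S$. Now $\pi(Y)^2b=b$ implies $a=b$, and so $\mu(W(u))=\langle W(u)Y\rangle$.

We extend this identity to $\mathcal A$. As $w_1$ concentrates at $0$,
$$\langle a,\pi(W(w_1))a\rangle=\mu(W(w_1)Y)=\langle W(w_1)Y\rangle\to|a|^2.$$
Thus $a$ lies in the closed span of the ranges of $\pi(\mathcal A)$. On that subspace $\pi(W(y))=\int y(u)\pi(W(u))\,du$, because $u\mapsto W(u)Z$ is norm continuous for $Z\in\mathcal A$. Hence $\mu(Z)=\langle ZY\rangle$ for all $Z\in\mathcal A$.

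Apply this to $Z=W(w_1)\beta_{w_2}(Y)\in\mathcal A\cap M_{r'}$, for which also $\mu(Z)=\langle Z\rangle$. Letting $w_1$ concentrate at $0$ and $w_2$ at a small $v\in\mathfrak h_0$, we obtain $\langle\beta_v(Y)(1-Y)\rangle=0$. Both $\beta_v(Y)$ and $(1-Y)\varrho$ are positive, so $\beta_v(Y)(S-Y)=0$. Since $\beta_v(S)=S$, this reads
$$\beta_v(Y)=\beta_v(Y)\,Y.$$
Taking $v=0$ shows that $Y$ is a projector. Taking $\pm v$ shows that $\beta_v(Y)=Y$ for small, and hence for all, $v\in\mathfrak h_0$. These Weyl operators act irreducibly on $\Gamma(\mathfrak h_0)$, and $Y\ne0$. Therefore $Y=S$ and $c=1$. ∎
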